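# The Languages of Variable-Hereditary Formal Graph Systems and the Exact Boundary of Their Polynomial-Time Learnability

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A formal graph system (FGS) is a logic program over graph patterns. Variable-hereditary FGSs with bounded parameters are known to be polynomial-time PAC learnable on connected graphs of bounded degree. We determine which languages of bounded treewidth these systems define, and on which graph classes they can be learned. Both answers depend on one invariant. The *fragment complexity* $\varphi_w(G)$ is the number of isomorphism types of subgraphs of $G$ that can be cut out at $w$ or fewer vertices. We prove that a set of graphs of bounded treewidth is a variable-hereditary FGS language if and only if, for some $w$, it can be decided from a straight-line program $P$ for the input graph $G$ in time polynomial in $|P|+\varphi_w(G)$. We deduce, with no complexity assumption, that FGSs with bounded parameters are polynomial-time learnable from queries on a recursively enumerable class of bounded treewidth if and only if the class has polynomial fragment complexity. Unless $\mathrm{EXP}\subseteq\mathrm{P/poly}$, the same condition characterizes PAC learnability on every class of connected simple graphs closed under connected subgraphs.

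***key words:*** *formal graph system, hyperedge replacement, descriptive complexity, query learning, PAC learning*

## 1. Introduction

A pattern language for graph mining must be rich enough to describe global structure and restricted enough to be learned efficiently. The formal graph system (FGS) of Uchida et al. [23] is a common framework for such languages. Its variable-hereditary form extends hyperedge replacement (HR) grammars by conjunction, repeated variables, and predicates with several arguments. We ask which graph languages these systems define, and on which graphs they can be learned in polynomial time.

For strings, both questions have been answered. Miyano et al. [18] proved that hereditary elementary formal systems with bounded parameters are polynomial-time PAC learnable. Ikeda and Arimura [13] proved that hereditary elementary formal systems define exactly the class P; see also Rounds [19].

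For graphs, the known positive results give sufficient conditions. Shoudai et al. [21] proved PAC learnability under a degree bound, and left learning from a minimally adequate teacher (MAT) open. Their later work on distributional learning [22] also assumes bounded degree. HR languages can be NP-complete [15]. They can be parsed in polynomial time on connected graphs of bounded degree, and more generally when small separators leave only logarithmically many components [5], [16]. We know of no earlier characterization of the languages of variable-hereditary FGSs, or of the graph classes on which they are tractable.

This paper gives both, in terms of the fragment complexity $\varphi_w$.

1. A set of graphs of bounded treewidth is a variable-hereditary FGS language exactly when it is decidable in time polynomial in $\varphi_w(G)$ and in the length of a straight-line program for $G$, for some $w$ (Theorem 1). These languages are therefore closed under difference, although an FGS has no negation.
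2. On a recursively enumerable class of bounded treewidth, polynomial fragment complexity, polynomial-time membership for all these languages, and polynomial-time MAT learnability are equivalent (Theorem 4). When they hold, $O(\log n)$ equivalence queries suffice.
3. On subgraph-closed classes, and on classes closed under connected induced subgraphs that exclude a topological minor, an explicit obstruction decides PAC learnability, unless $\mathrm{EXP}\subseteq\mathrm{P/poly}$ (Theorem 5).
4. The worst-case complexity of membership on bounded treewidth is $2^{\Theta(n/\log n)}$, unconditionally (Corollary 3).

Theorem 1 is related to the theorem of Grohe and Mariño [10] that fixed-point logic with counting captures P on bounded treewidth. An FGS, however, has no negation, universal quantifier, counting or order, and it cannot tell isomorphic parts of its input apart. The main step of our proof constructs negation and universal quantification over isomorphism types from positive rules. We then apply the Immerman–Vardi theorem [14], [24].

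## 2. Preliminaries

### 2.1 Term Graph Pattern

Fix nonempty finite alphabets $\Sigma$ and $\Lambda$, which may be singletons. Let $[w]=\{1,\dots,w\}$.

**Definition 1:** Let $S$ be a finite set of positive integers, called *names*. An *$S$-graph* is a finite undirected loopless multigraph in which $|S|$ distinct vertices, the *ports*, carry the names in $S$. The other vertices are *inner* and have labels in $\Sigma$. Edges have labels in $\Lambda$. We call $S$ the *sort*. A *graph* is an $\emptyset$-graph.

The *interior* of an $S$-graph $F$ is the subgraph induced by its inner vertices. The size $|F|$ is the number of inner vertices plus the number of edges. Isomorphisms preserve names and labels, and we treat isomorphic $S$-graphs as equal. $\mathrm{TW}_k$ is the set of graphs of treewidth at most $k$.

**Definition 2:** Every variable has a sort. A *term graph* $g$ of sort $S$ is an $S$-graph with finitely many hyperedges. Each hyperedge is labeled with a variable and is attached by an injection from the sort of that variable to the vertices. Let $\bar x$ list the variables of $g$, and let $\bar A$ list values of the same sorts. Then $g(\bar A)$ is obtained by replacing each hyperedge labeled $x_j$ by a fresh copy of $A_j$, whose ports are identified with the attachment vertices.

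A variable $x$ also denotes its *star term graph*, which has value $A$ when $x=A$. The following *basic operations* are all given by term graphs.

- The *constants* of sort $S$ are $0_S$, which consists of the ports alone, and the $S$-graphs obtained from $0_S$ by adding one edge.
- $A\oplus B$ glues two $S$-graphs along equally named ports.
- $\mathrm{add}_iA$ adds an isolated port with a new name $i$.
- $\mathrm{fg}_{i,a}A$ *forgets* the name $i$, turning that port into an inner vertex labeled $a$.

**Definition 3:** For disjoint $S$ and $T$, an *$(S,T)$-expression* is a variable-free expression over the basic operations in which every sort lies between $S$ and $S\cup T$. A *straight-line program* (SLP) of width $k$ is an $(\emptyset,T)$-expression of sort $\emptyset$ with $|T|=k+1$, in which subexpressions may be shared. Its length is its number of nodes.

The next lemma is standard [7].

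**Lemma 1:** Fix disjoint $S,T$ with $|T|=k+1$. An $S$-graph $F$ is the value of an $(S,T)$-expression if and only if its interior has treewidth at most $k$. In that case an expression of length $O(|F|+1)$ can be found in polynomial time.

*Proof.* Given an expression, the vertices named in $T$ at its subexpressions form the bags of a tree decomposition. Conversely, take a nice tree decomposition of the interior, of linear size and with empty root and leaf bags [3]. Name the vertices from $T$ so that names within a bag differ. Translate leaf, introduce, join and forget nodes into $0_S$, $\mathrm{add}$, $\oplus$ and $\mathrm{fg}$. Just before forgetting a vertex, add its edges to the other currently named vertices. Add the edges between ports of $F$ at the root. □

### 2.2 Formal Graph System

Each argument position of a predicate symbol has a fixed sort.

**Definition 4:** A *variable-hereditary rule* has the form
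$$q_0(g_1,\dots,g_r)\leftarrow q_1(\bar x_1),\dots,q_t(\bar x_t)\qquad(t\ge0),$$
where the $g_j$ are term graphs and each $\bar x_i$ is a list of variables occurring in the head. An *FGS* $\Gamma$ is a finite set of such rules. A ground atom is *provable* if it belongs to the least set closed under all ground instances of the rules. For a unary predicate $p$ of sort $\emptyset$, the *FGS language* $GL(\Gamma,p)$ is the set of graphs $G$ such that $p(G)$ is provable.

All FGSs below are variable-hereditary. We use the multigraph version of [21], so parallel edges are not merged. As in [22], arguments keep their ports, and the empty sort is allowed. In [21] an argument can record its ports only by vertex labels, and the membership algorithm presupposes that every graph met in a proof is a subgraph of the input with a small boundary. Sorted arguments guarantee this property.

**Definition 5:** $\mathcal{VH}(m,s,r,w)$ is the class of languages of FGSs with at most $m$ rules, at most $s$ variable occurrences in each head, at most $r$ arguments per predicate, and all sorts contained in $[w]$.

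The sizes of the term graphs are not bounded. We do not need the further parameters $t$ and $d$ of [21].

### 2.3 Fragments of a Graph

For an inner vertex $v$ of $F$ and a new name $i$, let $F^{v:i}$ be obtained by making $v$ a port named $i$. An *opening* of $F$ is the result of zero or more such steps.

**Definition 6:** $A$ is a *fragment* of $F$ if $A\oplus B$ is an opening of $F$ for some $B$. For a graph $G$, let $\mathrm{Frag}_w(G)$ be the set of its fragments whose sorts are contained in $[w]$, and let $\varphi_w(G)=|\mathrm{Frag}_w(G)|$. A class $\mathcal C$ has *polynomial fragment complexity* if, for every $w$, $\varphi_w(G)$ is bounded on $\mathcal C$ by a polynomial in $|G|$.

Thus a fragment of $F$ is a subgraph with ports, including those of $F$, whose inner vertices keep all their incident edges. Isomorphic fragments are counted once.

An $S$-graph is *prime* if it is a constant with one edge, or if it has a nonempty connected interior and no edge between ports. Every $S$-graph is the $\oplus$-sum of a unique multiset of primes. If the multiplicities are $\mu_1,\mu_2,\dots$, it has exactly $\prod_j(\mu_j+1)$ summands.

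**Lemma 2:** Let $G$ be a graph.

(a) Fragments of fragments of $G$ are fragments of $G$. If $g(\bar A)$ is a fragment of $G$, so is each $A_j$. Hence every argument in a proof of $p(G)$ is a fragment of $G$.

(b) If the value of a $(U,T)$-expression is a fragment of a $U$-graph $X$, so is the value of each subexpression.

(c) If $G\in\mathrm{TW}_k$ and $W\ge w+k+1$, every member of $\mathrm{Frag}_w(G)$ is the value of an $(\emptyset,[W])$-expression.

*Proof.* A substituted copy embeds in the result, and its inner vertices acquire no new edges. This gives (a) and (b). For (c), apply Lemma 1 with $T=\{w+1,\dots,w+k+1\}$. □

**Lemma 3:** Fix $w,k,\Delta$, and let $n=|G|$.

(a) If $G$ is connected and has degree at most $\Delta$, then $\varphi_w(G)=O(n^w)$.

(b) If $G$ has pathwidth at most $k$, then $\varphi_{k+1}(G)>n$.

(c) If $G\in\mathrm{TW}_k$, then $\varphi_w(G)\le2^{O(n/\log n)}$. Infinitely many trees satisfy $\varphi_1(G)\ge2^{\Omega(n/\log n)}$.

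*Proof.* There are at most $(n+1)^w$ openings with names in $[w]$.

(a) Each opening is a sum of at most $w\Delta+1$ primes.

(b) A path decomposition gives an expression whose subexpressions have values of every size from $0$ to $n$.

(c) We separate small and large components, as in [4]. By Lemma 1, for some constant $c>1$, an opening contains at most $c^{\ell+1}$ different primes of size at most $\ell$. Put $\ell=\lfloor\frac12\log_cn\rfloor$. At most $n/\ell$ of its primes are larger, counted with multiplicity. So it has at most $2^{n/\ell}(n+1)^{c\sqrt n}$ summands. For the lower bound, join a new vertex to the roots of $2^\ell$ different rooted trees of size $O(\ell)$. Then $n=O(\ell2^\ell)$ and $\varphi_1\ge2^{2^\ell}$. □

### 2.4 Concept Learning

When we learn *on a class* $\mathcal C$, examples and counterexamples come from $\mathcal C$, and a hypothesis is correct if it agrees with the target on $\mathcal C$. Hypotheses may use any representation that can be evaluated on $\mathcal C$ in time polynomial in the sizes of the hypothesis and the graph. This is the requirement of [21, Definition 16].

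**Definition 7:** A class of languages is *polynomial-time MAT learnable* on $\mathcal C$ if a deterministic learner with membership and equivalence queries always halts with a correct hypothesis. At every moment, its time must be polynomial in the size of the target FGS and the size $n$ of the largest counterexample so far.

The class is *polynomial-time PAC learnable* on $\mathcal C$ if a learner achieves error at most $\varepsilon$ with probability at least $1-\delta$, under every distribution on the members of $\mathcal C$ of size at most $n$. Its time must be polynomial in $n$, $1/\varepsilon$, $1/\delta$ and the size of the target.

Polynomial-time learning from equivalence queries alone implies polynomial-time PAC learning [1].

### 2.5 Logic and Isomorphism Testing

LFP denotes least fixed-point logic; see [8].

**Lemma 4 ([8], [12], [14], [24]):** The following hold on finite structures.

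(a) Inflationary first-order inductions are definable in LFP.

(b) Every polynomial-time property of ordered structures is definable in LFP.

(c) Every LFP sentence is equivalent to a sentence $\exists u\,[\mathrm{lfp}_{R,\bar x}\,\chi](u,\dots,u)$, where $\chi$ is first-order and positive in $R$.

**Lemma 5 ([6], [7]):** For every monadic second-order property, allowing quantification over edges, the $(S,T)$-expressions whose values have that property are recognized by a finite tree automaton.

**Lemma 6 ([11]):** For fixed $h$, isomorphism of graphs that exclude $K_h$ as a topological minor is decidable in polynomial time.

In Lemma 6, labels, names and parallel edges can be encoded by subdividing edges and attaching pendant gadgets.

## 3. Expressive Power of Variable-Hereditary Formal Graph System

Throughout this section $k$ is fixed.

### 3.1 Membership from a Straight-Line Program

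A graph can be exponentially larger than both its SLP and its number of fragments. We first compute its fragments without expanding it. Fix $W$.

**Definition 8:** Let $X$ be a $U$-graph with $U\cap[W]=\emptyset$. Let $D(X)$ be the set of fragments of $X$ that are values of $(U,[W])$-expressions. The *table* of $X$ has one token for each member of $D(X)$. It records their sorts and all true equations $A=o(\bar B)$ among them, where $o$ is a basic operation.

By Lemma 2(b), a $(U,[W])$-expression can be evaluated in the table exactly when its value is a fragment of $X$. The table also provides, for each token, an expression with sharing that has at most $|D(X)|$ nodes.

**Lemma 7:** Given an SLP $P$ of width $k$ with value $G$, the table of $G$ can be computed in time polynomial in $|P|+\varphi_{W+k+1}(G)$.

*Proof.* Rename $P$ to use the names $W+1,\dots,W+k+1$. We compute bottom-up the table of the value $X$ of each node. By Lemma 2(a), $|D(X)|\le\varphi_{W+k+1}(G)$. So it suffices to compute each table in polynomial time from $P$ and the tables of the children.

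Let $U$ be the sort of $X$. A constant has at most two fragments. If $X=\mathrm{add}_\kappa Y$, its table is that of $Y$ with $\kappa$ added to each sort.

In the other two cases we construct a nondeterministic bottom-up automaton on $(U,[W])$-expressions. Each state will denote a fragment of $X$, with the following properties.

(i) An expression reaches a state if and only if its value is the denotation of that state.

(ii) Every member of $D(X)$ is denoted by some state.

Apply the subset construction, keeping only nonempty reachable subsets. By (i) and (ii), these subsets are pairwise disjoint and correspond bijectively to $D(X)$. The construction therefore takes polynomial time and yields the table. Below, a transition is included only if its target is a state.

*Case $X=Y\oplus Z$.* The states are the pairs $(A,B)\in D(Y)\times D(Z)$ whose sorts intersect in $U$. Such a pair denotes the result of gluing $A$ and $B$ along $U$. The operation $\oplus$ acts on both coordinates. A unary operation acts on either one coordinate. A constant reaches every pair of constants that denotes it. The transitions respect denotations, which gives the "only if" part of (i).

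Every fragment of $X$ is obtained by gluing a fragment $A$ of $Y$ and a fragment $B$ of $Z$. Suppose that an expression has this value, and fix an isomorphism. It assigns every edge, and every vertex other than the ports in $U$, to $A$ or to $B$. Restricting the expression to the two sides gives expressions for $A$ and $B$. By Lemma 2(b), the values of their subexpressions lie in $D(Y)$ and $D(Z)$. These values form a run reaching $(A,B)$. This proves (ii) and the rest of (i).

*Case $X=\mathrm{fg}_{\kappa,b}Y$.* There are three kinds of states, each with $A\in D(Y)$.

- $(A,\mathrm{out})$, where the port $\kappa$ is isolated in $A$, denotes $A$ with this port deleted.
- $(A,i)$, where $i\in[W]$ is not in the sort of $A$, denotes $A$ with $\kappa$ renamed to $i$.
- $(A,\mathrm{in})$, where $\kappa$ has the same degree in $A$ as in $Y$, denotes $\mathrm{fg}_{\kappa,b}A$.

The degrees are computed in binary from the table of $Y$ and from $P$.

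A unary operation may act on $A$ and keep the second coordinate. In addition, $\mathrm{add}_i$ takes $(A,\mathrm{out})$ to $(A,i)$, and $\mathrm{fg}_{i,b}$ takes $(A,i)$ to $(A,\mathrm{in})$. The operation $\oplus$ acts on the first coordinates and combines the second by
$$(\mathrm{out},\mathrm{out})\mapsto\mathrm{out},\qquad(i,i)\mapsto i,\qquad(\mathrm{in},\mathrm{out}),(\mathrm{out},\mathrm{in})\mapsto\mathrm{in}.$$
A constant reaches the states that denote it and have a constant as first coordinate. Again the transitions respect denotations.

Every fragment of $X$ arises from a fragment $A$ of $Y$ in one of the three ways. Suppose that an expression has this value, and fix an isomorphism. Let $v$ be the vertex corresponding to $\kappa$, if present. Mark each subexpression with $\mathrm{out}$, $i$ or $\mathrm{in}$ according as $v$ is absent from its value, is port $i$, or is inner.

Make $v$ a port named $\kappa$ throughout, and omit the operations that add or forget it. This gives an expression for $A$, so the values of its subexpressions lie in $D(Y)$. If $v$ is inner in some subexpression, it is inner in the whole expression and already has all its edges. Hence the degree condition holds there. We obtain the required run, and (i) and (ii) follow. □

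**Lemma 8:** For every FGS language $L$ there is a constant $w'$ such that, given an SLP $P$ of width $k$ with value $G$, one can decide whether $G\in L$ in time polynomial in $|P|+\varphi_{w'}(G)$.

*Proof.* Let $L=GL(\Gamma,p)$, with all sorts contained in $[w]$. Choose $W$ so that $W-w$ is at least $k+1$ and at least the number of vertices of each term graph in $\Gamma$. Compute the table of $G$. By Lemma 2(c), its tokens with sorts contained in $[w]$ represent $\mathrm{Frag}_w(G)$.

For a term graph $g$ of $\Gamma$ and tokens $\bar A$, we evaluate $g(\bar A)$ as follows. Give the inner vertices of $g$ distinct names in $[W]\setminus[w]$. For each hyperedge, take an expression with sharing for the corresponding token. Permute $[W]$ so that its port names agree with those of the attachment vertices, and add the remaining names of $g$. Sum these expressions with the ports and edges of $g$, and forget the new names. Evaluation in the table either returns $g(\bar A)$ or shows that it is not a fragment.

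We can thus list all ground instances of rules over $\mathrm{Frag}_w(G)$. By Lemma 2(a), forward chaining on these polynomially many instances decides whether $p(G)$ is provable. □

### 3.2 Simulation of Fixed-Point Logic by an FGS

We use an intermediate language.

**Definition 9:** A *formula* is built from atoms $Q(\bar y)$ and equations $z=g(\bar y)$, where $g$ is a term graph, by finite conjunctions, finite disjunctions and $\exists$. A *program* is a finite set of clauses $Q(\bar x)\Leftarrow\psi$. The free variables of $\psi$ are among $\bar x$ and a special variable $\gamma$.

A program is evaluated on a graph $G\in\mathrm{TW}_k$. The variable $\gamma$ denotes $G$, and every other variable ranges over the fragments of $G$ of its sort. The predicates denote the least relations closed under the clauses.

**Lemma 9:** For every program there is an FGS with the following property. For each predicate $Q$ of the program, the FGS has a predicate $Q'$ such that, for all $G\in\mathrm{TW}_k$ and fragments $\bar A$ of $G$, the atom $Q'(G,\bar A)$ is provable if and only if $Q(\bar A)$ holds on $G$.

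*Proof.* Introduce a predicate $[\psi](\gamma,\bar x)$ for each subformula $\psi$, where $\bar x$ lists its other free variables. A clause gives the rule $Q'(\gamma,\bar x)\leftarrow[\psi](\gamma,\dots)$. A conjunction gives one rule, and a disjunction gives one rule per disjunct. An atom $Q(\bar y)$ has the body $Q'(\gamma,\bar y)$. An equation $z=g(\bar y)$ has the body $E_g(z,\bar y)$, and we add the fact $E_g(g(\bar y),\bar y)\leftarrow$.

For $\exists y\,\psi$, where $y$ has sort $\{i_1,\dots,i_\ell\}$, use
$$\begin{aligned}
{}[\exists y\,\psi](\gamma,\bar x)&\leftarrow X_0(\gamma,\bar x,\gamma),\\
X_{j-1}(\gamma,\bar x,\mathrm{fg}_{i_j,a}u)&\leftarrow X_j(\gamma,\bar x,u)\qquad(1\le j\le\ell,\ a\in\Sigma),\\
X_\ell(\gamma,\bar x,y\oplus u)&\leftarrow[\psi](\gamma,\bar x,y).
\end{aligned}$$
Read from head to body, these rules choose an opening of $G$ and then a summand of it. So they choose an arbitrary fragment of the required sort.

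All the rules are variable-hereditary. They keep the first argument $G$ of the translated predicates, and by Lemma 2(a) they keep all arguments among the fragments of $G$. The claim follows by induction on proofs in both directions. □

We allow term graphs as arguments in programs. For example, $Q(g(y))\Leftarrow R(h(y))$ abbreviates
$$Q(x)\Leftarrow\exists y\,\exists x'\,\bigl(x=g(y)\wedge x'=h(y)\wedge R(x')\bigr).$$
Every FGS can then be read as a program. By Lemma 2(a), it defines its original relations restricted to the fragments of $G$.

A tree automaton on expressions gives an FGS with one predicate per state and one rule per transition. So, by Lemmas 1 and 5, a program can test that a fragment is prime, that it differs from a given constant, or that a given port is not isolated.

A *guarded program* may also use formulas
$$\forall\bar y\,\bigl(z=o(\bar y)\to\psi\bigr),$$
where $o$ is a basic operation. For a constant $o$, the list $\bar y$ is empty. These formulas are monotone, so the least-relation semantics still applies.

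**Lemma 10:** Every relation defined on $\mathrm{TW}_k$ by a guarded program is defined by a program.

*Proof.* Consider an innermost guarded quantifier, and give its formula $\psi$ a new predicate name $R$. The free variables of $\psi$ other than $\bar y$ are carried unchanged through all the clauses below, and we suppress them.

We give clauses that define $\forall\bar y\,(z=o(\bar y)\to R(\bar y))$ for *every* interpretation of $R$. Nested and simultaneous least fixed points of monotone operators agree, so the quantifier can then be replaced by these clauses. Let $S$ be the sort of $z$.

*Case 1: $o$ is a constant or $\mathrm{add}_i$.* For a constant, use $z\ne o\vee R$. For $\mathrm{add}_i$, use
$$(\text{port $i$ is not isolated in }z)\ \vee\ \exists y\,\bigl(z=\mathrm{add}_iy\wedge R(y)\bigr).$$

*Case 2: $o$ is $\oplus$.* Use
$$\begin{aligned}
B(0_S,u,v)&\Leftarrow R(u,v),\\
B(z\oplus y,u,v)&\Leftarrow\mathrm{prime}(y)\wedge B(z,u\oplus y,v)\wedge B(z,u,v\oplus y).
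\end{aligned}$$
Suppose that $Z\oplus C_1\oplus C_2$ is a fragment of $G$. Then $B(Z,C_1,C_2)$ holds if and only if $R(C_1\oplus Z_1,C_2\oplus Z_2)$ holds whenever $Z=Z_1\oplus Z_2$. This follows by induction on the number of primes in $Z$. Indeed, any chosen prime summand of $Z$ is a summand of $Z_1$ or of $Z_2$. All graphs involved are summands of $Z\oplus C_1\oplus C_2$ and hence are fragments. The required formula is $B(z,0_S,0_S)$.

*Case 3: $o$ is $\mathrm{fg}_{i,a}$.* We must check $R(Z^{v:i})$ for every inner vertex $v$ of $Z$ labeled $a$. We traverse an expression for $Z$ while keeping the rest of $Z$ in a second argument.

Choose a set $T$ of $k+1$ names disjoint from $S\cup\{i\}$. For $U\subseteq T$ and $\alpha:U\to\Sigma$, let $\mathrm{fg}_\alpha$ forget each $j\in U$ with label $\alpha(j)$. Introduce a predicate $A_\alpha$ with two arguments of sort $S\cup U$, and the clauses
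$$\begin{aligned}
A_\alpha(c,u)&\Leftarrow\mathrm{true},\\
A_\alpha(y_1\oplus y_2,u)&\Leftarrow A_\alpha(y_1,u\oplus y_2)\wedge A_\alpha(y_2,u\oplus y_1),\\
A_\alpha(\mathrm{add}_jy,u)&\Leftarrow A_{\alpha^-}(y,\mathrm{fg}_{j,\alpha(j)}u),\\
A_\alpha(\mathrm{fg}_{j,b}y,u)&\Leftarrow A_{\alpha^+}(y,\mathrm{add}_ju)\wedge R\bigl(\mathrm{fg}_\alpha\,\rho_{j,i}(y\oplus\mathrm{add}_ju)\bigr).
\end{aligned}$$
In the first clause, $c$ ranges over the constants. In the third, $j\in U$, and $\alpha^-$ is $\alpha$ without $j$. In the fourth, $j\in T\setminus U$ and $b\in\Sigma$, the map $\alpha^+$ extends $\alpha$ by $j\mapsto b$, and the term graph $\rho_{j,i}$ renames $j$ to $i$. The atom with $R$ is included only when $b=a$.

Call a triple $(\alpha,Y,C)$ *admissible* if $\mathrm{fg}_\alpha(Y\oplus C)$ is a fragment of $G$. Call it *good* if, in addition,
$$R\bigl(\mathrm{fg}_\alpha(Y^{v:i}\oplus\mathrm{add}_iC)\bigr)$$
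holds for every inner vertex $v$ of $Y$ labeled $a$.

In each clause, the graph $\mathrm{fg}_\alpha(Y\oplus C)$ is the same for the head and for every $A$-atom of the body. So if the head is admissible, those atoms are admissible, and all graphs in the clause are fragments of $G$.

Moreover, an admissible head is good if and only if the $A$-atoms of the body are good and the $R$-atom, if present, holds. To see this, compare inner vertices. A constant has none. A sum has those of its two summands. The operation $\mathrm{add}_j$ creates none, and $\mathrm{fg}_{j,b}$ creates exactly one, labeled $b$.

By induction on derivations, every admissible triple for which $A_\alpha(Y,C)$ holds is good. By induction on expressions, $A_\alpha(Y,C)$ holds for every good triple in which $Y$ is the value of an $(S,T)$-expression. By Lemma 1, every fragment $Z$ of sort $S$ is such a value. The required formula is therefore $A_\emptyset(z,0_S)$. □

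Let $\mathfrak F_W(G)$ be the finite structure with universe $\mathrm{Frag}_W(G)$. It has a constant for $G$, a unary relation for each sort, and the relation $z=o(\bar y)$ for each basic operation $o$ with names in $[W]$.

**Lemma 11:** For every $W$ and every LFP sentence $\theta$, the set $\{G\in\mathrm{TW}_k\mid\mathfrak F_W(G)\models\theta\}$ is an FGS language.

*Proof.* We express universal quantifiers and negated atoms by guarded programs.

*Universal quantifiers.* The fragments of sort $\{i_1,\dots,i_\ell\}$ are the summands of the openings of that sort. Starting from $\gamma$, apply guarded quantifiers for $\mathrm{fg}_{i_1,a_1},\dots,\mathrm{fg}_{i_\ell,a_\ell}$ and then for $\oplus$. The conjunction over all $a_1,\dots,a_\ell\in\Sigma$ quantifies universally over these fragments.

*Inequality.* Let $W'=W+k+1$. For each sort contained in $[W']$, introduce a binary predicate $N$. For each basic operation $o$ with names in $[W']$, add the clause
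$$N(z,z')\Leftarrow\exists\bar y\,\Bigl(z=o(\bar y)\wedge\forall\bar y'\,\bigl(z'=o(\bar y')\to\textstyle\bigvee_jN(y_j,y'_j)\bigr)\Bigr).$$
No atom $N(Z,Z)$ is derivable. For a first such atom, the choice $\bar y'=\bar y$ would require an earlier one, or an empty disjunction.

Conversely, suppose that $Z\ne Z'$ and that $Z=o(\bar Y)$ is the value of an $(\emptyset,[W'])$-expression. Whenever $Z'=o(\bar Y')$, some $Y'_j$ differs from $Y_j$. So $N(Z,Z')$ holds by induction on the expression. By Lemma 2(c), $N$ is exactly inequality on each sort of $\mathrm{Frag}_W(G)$.

*Negated atoms.* The formula $z\ne o(\bar y)$ is equivalent to $\forall\bar y'\,(z=o(\bar y')\to\bigvee_jN(y_j,y'_j))$.

Now write $\theta$ as in Lemma 4(c), and push the negations in $\chi$ to the atoms. Split the variables and the recursion predicate according to sorts. The recursion predicate occurs only positively, so the constructions above give a guarded program with a nullary predicate $Q$ expressing $\theta$.

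Lemmas 10 and 9 give an FGS with a corresponding predicate $Q'$. By Lemma 1, further rules define a predicate $\mathrm{tw}$ for $\mathrm{TW}_k$. Finally, add $p(\gamma)\leftarrow\mathrm{tw}(\gamma),Q'(\gamma)$. □

**Lemma 12:** The set $D(G)$ and a linear order on it are LFP-definable in $\mathfrak F_W(G)$. The order can be computed from the table of $G$ in polynomial time, and it does not depend on the numbering of the tokens.

*Proof.* Let $D_0=\emptyset$. Let $D_{h+1}$ consist of the elements that are values of basic operations, including constants, on arguments in $D_h$. Then $D(G)=\bigcup_hD_h$.

Fix an order on the operations. Given the order on $D_h$, place the new elements of $D_{h+1}$ after it. Compare two new elements by the lexicographically least tuples $(o,\bar B)$ over $D_h$ that produce them. Different elements have different tuples, because the operations are functions. This is an inflationary first-order induction that uses only the table, and Lemma 4(a) applies. □

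If $G\in\mathrm{TW}_k$ and $W\ge k+1$, the ordered table yields an SLP of width $k$ for $G$ with at most $|D(G)|$ nodes. To find it, generate tokens using only the names in $[k+1]$, and record the first operation that produces each token. By Lemmas 1 and 2(b), this process reaches $G$.

Take $W=k+1$ and expand this SLP. We obtain an explicit encoding $\mathrm{code}(G)$ that depends only on the isomorphism type of $G$.

### 3.3 Characterization Theorem

**Theorem 1:** For a set $L\subseteq\mathrm{TW}_k$, the following are equivalent.

(a) $L$ is a variable-hereditary FGS language.

(b) There are a constant $w$ and a deterministic algorithm that, given an SLP $P$ of width $k$ with value $G$, decides whether $G\in L$ in time polynomial in $|P|+\varphi_w(G)$.

*Proof.* Lemma 8 shows that (a) implies (b).

Assume (b), and put $W=w+k+1$. By Lemma 2(c), $\varphi_w(G)\le|D(G)|$. Given the ordered table of $G$, extract an SLP with at most $|D(G)|$ nodes and run the algorithm of (b). This decides membership in time polynomial in $|D(G)|$. With a clock, it defines a polynomial-time property of all ordered structures of that signature.

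By Lemmas 4(b) and 12, there is an LFP sentence $\theta$ such that, for $G\in\mathrm{TW}_k$, we have $G\in L$ exactly when $\mathfrak F_W(G)\models\theta$. Lemma 11 gives (a). □

**Corollary 1:** FGS languages of bounded treewidth are closed under difference. In particular, they are closed under complement within $\mathrm{TW}_k$.

*Proof.* Condition (b) is preserved by these operations. □

**Corollary 2:** Let $L\subseteq\mathrm{TW}_k$, and suppose that $|G|\le\varphi_w(G)^c$ for all $G\in L$, where $w$ and $c$ are constants. If $L$ is decidable on explicit inputs in time polynomial in $|G|+\varphi_w(G)$, then $L$ is an FGS language.

Consequently, a set of connected graphs of bounded degree and bounded pathwidth is an FGS language if and only if it is in P.

*Proof.* Given an SLP, compute $|G|$ in binary, and compute $\varphi_w(G)$ by Lemmas 7 and 2(c). Reject if $|G|>\varphi_w(G)^c$. Otherwise expand the SLP and run the given algorithm. Theorem 1 applies. The second statement follows using Lemmas 1, 3(a), 3(b) and 8. □

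The pathwidth bound cannot be replaced by a treewidth bound. The complete binary tree of height $h$ has an SLP of length $O(h)$. It has only $h^{O(1)}$ fragments for fixed $w$, since an opening is determined by the depths and pairwise distances of its ports and has boundedly many summands. Choose a set of heights decidable in time $2^{O(h)}$ but not in time $h^{O(1)}$. The corresponding set of trees is in P, and by Theorem 1 it is not an FGS language. Compare the study of programs on trees without pointer equality in [2].

## 4. Graph Classes on Which FGSs Are Polynomial-Time Learnable

### 4.1 Learning without a Degree Bound

The learner extracts candidate rules from positive examples, as in [18], [21], and combines them by weighted majority [17].

**Theorem 2:** Fix $m,s,r,w$, and let $W=w(s+1)$. On any class $\mathcal C$, the languages in $\mathcal{VH}(m,s,r,w)$ can be identified with $O(\log\Phi)$ equivalence queries, where $\Phi\ge2$ bounds $\varphi_W$ on the counterexamples received. If $\mathcal C$ has polynomial fragment complexity and excludes a topological minor, the learner runs in polynomial time and its hypotheses can be evaluated in polynomial time.

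*Proof.* Let $\Gamma^*$ define the target. Delete repeated body atoms, and repeatedly delete rules whose bodies use a predicate that heads no rule. After renaming, all predicates and variables come from a fixed finite pool. Apart from the term graphs in its head, a rule then has only constantly many forms.

The *skeleton* of a head term graph $g$ is obtained by removing its hyperedges and opening their inner attachment vertices, with names in $[W]\setminus[w]$. If $g(\bar A)$ is a fragment of $G$, then so is the skeleton. Each skeleton arises from only constantly many term graphs.

Let $\mathrm{Cand}(G)$ be the set of rules over the pool that satisfy the parameter bounds and have all their skeletons in $\mathrm{Frag}_W(G)$. Then $|\mathrm{Cand}(G)|\le c\,\varphi_W(G)^r$ for a constant $c\ge1$. By Lemma 2(a), every rule used in a proof of $p(G)$ from $\Gamma^*$ is in $\mathrm{Cand}(G)$.

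The learner keeps a weighted list of FGSs, initially the empty FGS with weight $1$. Its hypothesis accepts a graph if the FGSs generating it have at least half the total weight. It handles a counterexample $G$ as follows.

- If $G$ is negative, remove every FGS that generates $G$.
- If $G$ is positive, remove every FGS $\Gamma$ that does not generate $G$. If $\Gamma$ has weight $\mu$ and fewer than $m$ rules, insert $\Gamma\cup\{C\}$ with weight $\mu/(2|\mathrm{Cand}(G)|)$ for each $C\in\mathrm{Cand}(G)\setminus\Gamma$.

Each update multiplies the total weight by at most $3/4$.

The list always contains some $\Gamma\subseteq\Gamma^*$ of weight at least $(2c\Phi^r)^{-|\Gamma|}$. Indeed, such an FGS generates no negative example. If it misses a positive example $G$, then $\mathrm{Cand}(G)$ contains a rule of $\Gamma^*\setminus\Gamma$. After $M$ updates, therefore, $(3/4)^M\ge(2c\Phi^r)^{-m}$, and $M=O(\log\Phi)$.

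The list entries ever created form a finitely branching tree of depth at most $m$, and every update removes an entry. So the learner halts, having created at most $(m+1)(c\Phi^r)^m$ entries.

It remains to bound the time. To list $\mathrm{Frag}_W(G)$, enumerate the openings, group their primes by isomorphism, list their summands, and remove duplicates. To evaluate an FGS on $G$, use forward chaining over these fragments, testing equations $g(\bar A)=Z$ by isomorphism. Each rule has at most $s$ variables, so polynomially many tests suffice.

After deleting at most $W$ vertices, each tested graph is a disjoint union of subgraphs of members of $\mathcal C$. If $\mathcal C$ excludes $K_h$ as a topological minor, the tested graphs exclude $K_{h+W}$. Lemma 6 completes the proof. □

The learner can instead query one FGS of the list at a time and update only that entry. It then makes polynomially many queries, all with hypotheses from $\mathcal{VH}(m,s,r,w)$. If the target is contained in $\mathcal C$, counterexamples outside $\mathcal C$ may also be allowed, since they are negative and need no processing. By Lemma 3(a), this answers the MAT question of [21] for languages of connected graphs.

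### 4.2 An Unconditional Lower Bound

Theorem 1 allows an FGS to diagonalize against algorithms. We adapt the standard construction of almost-everywhere complex sets; see [9].

**Theorem 3:** Let $\mathcal C\subseteq\mathrm{TW}_k$ be recursively enumerable. Fix $w$ and an integer $c\ge1$, and put $N(G)=\varphi_w(G)^c$. There is an FGS language $L$ with the following property. Every deterministic Turing machine that decides $L$ correctly on $\mathcal C$ takes more than $N(G)$ steps on $\mathrm{code}(G)$, for all but finitely many $G\in\mathcal C$ with $|G|\le N(G)$.

*Proof.* Enumerate the machines as $M_1,M_2,\dots$. Call $G\in\mathrm{TW}_k$ *eligible* if $|G|\le N(G)$. On an eligible graph $G$, the procedure *Choose* does the following.

1. For $|G|$ steps in total, enumerate $\mathcal C$ and run *Choose* on each eligible graph listed. Let $I$ be the set of indices returned within this time.
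2. Return the least $i\le|G|$ outside $I$ such that $M_i$ halts on $\mathrm{code}(G)$ within $N(G)$ steps. If there is none, return nothing.

The recursion theorem justifies the self-reference, and the step bound makes every call terminate.

Let $L$ consist of the eligible graphs $G$ for which *Choose* returns an index $i$ such that $M_i$ rejects $\mathrm{code}(G)$. By Lemmas 7 and 12, eligibility and, for eligible graphs, $\mathrm{code}(G)$ can be computed within the bound of Theorem 1(b). The remaining work is polynomial in $N(G)$. So $L$ is an FGS language.

Call an index *refuted* if it is returned on some member of $\mathcal C$. A machine with a refuted index errs on that member. Suppose that $M_e$ is correct on $\mathcal C$ and halts within $N(G)$ steps for infinitely many eligible $G\in\mathcal C$. Then $e$ is not refuted, so it never belongs to $I$.

Take such a $G$ so large that $|G|\ge e$ and $I$ contains every refuted index below $e$. On $G$, the procedure returns some $i\le e$ outside $I$. This index is refuted, so $i\ne e$. But then $i\in I$, a contradiction. □

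**Corollary 3:** On $\mathrm{TW}_k$, every FGS language, and hence every HR language, is decidable in time $2^{O(n/\log n)}$. For every constant $c$, some FGS language cannot be decided on trees in time $O(2^{cn/\log n})$.

*Proof.* The upper bound follows from Lemmas 1, 8 and 3(c). For the lower bound, apply Theorem 3 to the class of trees, with $w=1$ and a sufficiently large exponent, and use Lemma 3(c). □

### 4.3 Main Theorems

**Theorem 4:** For a recursively enumerable class $\mathcal C$ of bounded treewidth, the following are equivalent.

(1) $\mathcal C$ has polynomial fragment complexity.

(2) Every $\mathcal{VH}(m,s,r,w)$ is polynomial-time learnable on $\mathcal C$ with $O(\log n)$ equivalence queries and no membership queries.

(3) Every $\mathcal{VH}(m,s,r,w)$ is polynomial-time MAT learnable on $\mathcal C$.

(4) Every FGS language is decidable in polynomial time on $\mathcal C$.

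*Proof.* A class of bounded treewidth excludes a topological minor, so (1) implies (2) by Theorem 2. Clearly (2) implies (3). A correct final hypothesis gives a polynomial-time decision procedure on $\mathcal C$, so (3) implies (4).

Suppose that $\varphi_w$ is not polynomially bounded on $\mathcal C$. Then any polynomial-time machine halts on $\mathrm{code}(G)$ within $\varphi_w(G)$ steps for infinitely many $G\in\mathcal C$ with $|G|\le\varphi_w(G)$. The language of Theorem 3 with $c=1$ therefore violates (4). □

For classes with natural closure properties, the boundary has an explicit form and also applies to PAC learning.

**Definition 10:** A *$q$-bouquet* is a connected graph with a vertex whose deletion leaves at least $q$ components that each have at least $q$ vertices.

**Theorem 5:** Let $\mathcal C$ be a class of connected simple graphs. Suppose that it is closed under connected subgraphs, or that it is closed under connected induced subgraphs and excludes a topological minor.

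(a) If $\mathcal C$ contains no $q$-bouquet for some $q$, then it has polynomial fragment complexity. Every $\mathcal{VH}(m,s,r,w)$ is polynomial-time PAC and MAT learnable on $\mathcal C$.

(b) Otherwise $\varphi_1(G)\ge2^{\Omega(\sqrt{|G|})}$ for infinitely many $G\in\mathcal C$. Unless $\mathrm{EXP}\subseteq\mathrm{P/poly}$, some $\mathcal{VH}(m,s,r,w)$ is not polynomial-time PAC learnable on $\mathcal C$. These parameters do not depend on $\mathcal C$.

*Proof.* (a) Let $G\in\mathcal C$, and let $X$ be a nonempty set of at most $w$ vertices. Then $G-X$ has at most $wq$ components with $q$ or more vertices. Otherwise one vertex of $X$ would be adjacent to $q$ of them, and together they would induce a $q$-bouquet.

Since $G$ is simple, the other primes of the opening at $X$ have only constantly many isomorphism types. So the opening has polynomially many summands, and $\varphi_w$ is polynomially bounded.

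A subdivision of $K_{q^2+1}$ contains a $q$-bouquet as a subgraph. Thus $\mathcal C$ excludes a topological minor under either hypothesis, and Theorem 2 applies.

(b) In the subgraph-closed case, replace $\mathcal C$ by its subclass of trees, which still contains a $q$-bouquet for every $q$. In both cases we may now assume that the clique number is bounded.

*Claim.* For all $h,d\ge1$, every sufficiently large connected $K_h$-free graph has an induced tree on $d$ vertices through any given vertex $u$.

*Proof of Claim.* If some vertex has distance $d-1$ from $u$, take a shortest path. Otherwise a breadth-first search tree from $u$ has a vertex with many children. By Ramsey's theorem, $d$ of these children are independent. Together with the path from $u$ to their parent, they induce a tree. Delete leaves other than $u$ until $d$ vertices remain. (*End of Proof of Claim*)

For $\ell\ge4$, say that a connected simple graph $G$ *encodes* $\beta\in\{0,1\}^\ell$ if, for some vertex $x$, the components of $G-x$ are $\ell$ trees with $2j+\beta_j$ vertices $(1\le j\le\ell)$. Then $x$ is the only vertex whose deletion leaves no component with more than half the vertices. So $G$ encodes at most one string. Moreover, $G\in\mathrm{TW}_2$, $|G|=O(\ell^2)$ and $\varphi_1(G)\ge2^\ell$.

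Apply the Claim to $\ell$ components of a large bouquet, choosing in each a neighbor $u_j$ of the central vertex. This gives a graph in $\mathcal C$ that encodes $1^\ell$. In its $j$th tree, fix a leaf other than $u_j$. Deleting that leaf whenever $\beta_j=0$ gives a graph $G_\beta\in\mathcal C$ that encodes $\beta$. This proves the bound on $\varphi_1$. It also shows that $\beta\mapsto G_\beta$ has polynomial-size circuits.

Let $B$ be an EXP-complete set decidable in time $2^{O(\ell)}$, and let $L$ be the set of graphs that encode members of $B$. By Corollary 2, $L$ is an FGS language. Its definition does not involve $\mathcal C$.

Suppose that a class containing $L$ is polynomial-time PAC learnable on $\mathcal C$. We obtain small circuits for $B$, following Schapire's observation [20] that learnable concepts have small circuits. For every distribution on $\{0,1\}^\ell$, some hypothesis of size $\ell^{O(1)}$ has error at most $1/3$ on the graphs $G_\beta$. By the minimax theorem, some distribution on these hypotheses errs on each $G_\beta$ with probability at most $1/3$. By the Chernoff and union bounds, a majority of $O(\ell)$ such hypotheses is correct for all $\beta$. Hence $B\in\mathrm{P/poly}$, and so $\mathrm{EXP}\subseteq\mathrm{P/poly}$. □

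Case (a) includes connected graphs of bounded degree, and also classes of unbounded degree such as caterpillars. Case (b) includes trees, connected outerplanar graphs and connected partial $k$-trees for every $k\ge1$.

## 5. Conclusion

We showed that, on bounded treewidth, variable-hereditary FGSs express exactly the computations whose time is polynomial in the number of fragment types of the input. This characterization gives the exact boundary of polynomial-time membership and MAT learning on recursively enumerable classes of bounded treewidth. Assuming $\mathrm{EXP}\not\subseteq\mathrm{P/poly}$, it also gives the boundary of PAC learning on subgraph-closed classes.

Two questions remain. Our simulation of negation uses bounded treewidth, and we do not characterize FGS languages of unbounded treewidth. It also uses predicates with several arguments, so the boundary may be different for HR grammars and for the unary systems of [22].

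## References

[1] D. Angluin, "Queries and concept learning," Mach. Learn., vol.2, pp.319–342, 1988.

[2] A.M. Ben-Amram and H. Petersen, "CONS-free programs with tree input," Proc. ICALP, LNCS, vol.1443, 1998.

[3] H.L. Bodlaender, "A linear-time algorithm for finding tree-decompositions of small treewidth," SIAM J. Comput., vol.25, pp.1305–1317, 1996.

[4] H.L. Bodlaender, J. Nederlof, and T.C. van der Zanden, "Subexponential time algorithms for embedding H-minor free graphs," Proc. ICALP, 2016.

[5] D. Chiang, J. Andreas, D. Bauer, K.M. Hermann, B. Jones, and K. Knight, "Parsing graphs with hyperedge replacement grammars," Proc. ACL, pp.924–932, 2013.

[6] B. Courcelle, "The monadic second-order logic of graphs I: Recognizable sets of finite graphs," Inf. Comput., vol.85, pp.12–75, 1990.

[7] B. Courcelle and J. Engelfriet, Graph Structure and Monadic Second-Order Logic, Cambridge University Press, 2012.

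[8] H.-D. Ebbinghaus and J. Flum, Finite Model Theory, 2nd ed., Springer, 1999.

[9] J.G. Geske, D.T. Huynh, and J.I. Seiferas, "A note on almost-everywhere-complex sets and separating deterministic-time-complexity classes," Inf. Comput., vol.92, pp.97–104, 1991.

[10] M. Grohe and J. Mariño, "Definability and descriptive complexity on databases of bounded tree-width," Proc. ICDT, pp.70–82, 1999.

[11] M. Grohe and D. Marx, "Structure theorem and isomorphism test for graphs with excluded topological subgraphs," SIAM J. Comput., vol.44, pp.114–159, 2015.

[12] Y. Gurevich and S. Shelah, "Fixed-point extensions of first-order logic," Ann. Pure Appl. Logic, vol.32, pp.265–280, 1986.

[13] D. Ikeda and H. Arimura, "The computational complexity of hereditary elementary formal systems," Proc. 3rd International Conference on Developments in Language Theory, 1997.

[14] N. Immerman, "Relational queries computable in polynomial time," Inf. Control, vol.68, pp.86–104, 1986.

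[15] K.-J. Lange and E. Welzl, "String grammars with disconnecting or a basic root of the difficulty in graph grammar parsing," Discrete Appl. Math., vol.16, pp.17–30, 1987.

[16] C. Lautemann, "The complexity of graph languages generated by hyperedge replacement," Acta Informatica, vol.27, pp.399–421, 1990.

[17] N. Littlestone and M.K. Warmuth, "The weighted majority algorithm," Inf. Comput., vol.108, pp.212–261, 1994.

[18] S. Miyano, A. Shinohara, and T. Shinohara, "Polynomial-time learning of elementary formal systems," New Gener. Comput., vol.18, pp.217–242, 2000.

[19] W.C. Rounds, "LFP: A logic for linguistic descriptions and an analysis of its complexity," Computational Linguistics, vol.14, no.4, pp.1–9, 1988.

[20] R.E. Schapire, "The strength of weak learnability," Mach. Learn., vol.5, pp.197–227, 1990.

[21] T. Shoudai, S. Matsumoto, Y. Suzuki, T. Uchida, and T. Miyahara, "Parameterized formal graph systems and their polynomial-time PAC learnability," IEICE Trans. Fundamentals, vol.E106-A, no.6, 2023.

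[22] T. Shoudai, S. Matsumoto, Y. Suzuki, and T. Uchida, "Distributional learning of graph languages generated by fixed-interface clause systems," arXiv:2604.26333, 2026.

[23] T. Uchida, T. Shoudai, and S. Miyano, "Parallel algorithms for refutation tree problem on formal graph systems," IEICE Trans. Inf. & Syst., vol.E78-D, no.2, pp.99–112, 1995.

[24] M.Y. Vardi, "The complexity of relational query languages," Proc. STOC, pp.137–146, 1982.
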